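# Sharp thresholds for the limit laws of the refitted cross-validation error density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**
Zou and Cui (2020) gave a central limit theorem and a law of the iterated logarithm for the refitted cross-validation kernel estimator of the error density in a sparse linear model. This paper determines how far the two laws extend. Suppose that the errors have a Lipschitz density and an exponential moment, that screening keeps all true variables and $O(n^\gamma)$ variables in total, and that the leverages are polynomially small. Let the bandwidth be $n^{-\alpha}$, with $1/3<\alpha<1$ and $0<\gamma<1$. Both laws hold if $\gamma+2\alpha<1$, and both can fail if $\gamma+2\alpha\ge1$. For independent Gaussian covariates, exact selection of about $n^\gamma$ variables with $\gamma<\alpha$, and a new random split at each sample size, we find the almost sure size of the error, with its constant, on both sides of this boundary and across it. Beyond the boundary this estimator is still asymptotically normal, but it obeys a law of the single logarithm, and no data-independent choice of the two halves restores the iterated logarithm.

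**Keywords** High-dimensional sparse linear model · Kernel density estimation · Refitted cross-validation · Law of the iterated logarithm · Phase transition

## 1 Introduction

Regression errors are not observed, so their density has to be estimated from residuals. Much of the theory gives conditions under which this substitution costs nothing. See Chai and Li (1993) for the linear model, and Cheng (2005) and Efromovich (2005) for nonparametric regression.

For sparse models with more variables than observations, Zou and Cui (2020) took the residuals from the refitted cross-validation (RCV) method of Fan et al. (2012), which selects variables on one half of the sample and fits them on the other. Their Theorem 4 states that the resulting kernel estimator has the same central limit theorem (CLT) and law of the iterated logarithm (LIL; Hall 1981) as the estimator built from the true errors. With sparsity $O(n^\gamma)$, covariates having slightly more than $4k$ moments, and bandwidth $n^{-\alpha}$, that theorem requires
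$$\alpha>1/3,\qquad \gamma+2\alpha+1/k<1 .$$

We show that, under their standing assumption $\gamma+1/k<1$ and almost sure screening, the term $1/k$ can be deleted from the last inequality. We also show that the resulting inequality cannot be weakened for either law. For Gaussian covariates and exact selection we find the law that replaces the LIL. On a logarithmic scale the boundary separates into three: one for the LIL with random splits, one for the CLT over all screening rules, and one for the LIL with the best possible splits.

Several earlier results are related. Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001) studied the residual empirical process in growing dimension, where fitting creates a bias. The failures found here occur while the bias is negligible. The closest almost sure phenomenon that we know is due to Deheuvels (1997), who showed that local quantile and local empirical processes can have different rates. A single logarithm also appears for arrays with independent rows (Hu and Weber 1992), whereas here all sample sizes share one sequence of observations. Dependence between folds is known to affect other cross-fitted statistics (Austern and Zhou 2020; Jiang et al. 2022; Fava 2026). In particular, He and Yan (2026) obtained non-normal limits of a type similar to that in our Theorem 2 for heterogeneity tests.

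The main difficulty is that, beyond the boundary, a residual differs from its error by many bandwidths, so the kernel cannot be expanded around the errors. We instead reveal the errors in finitely many rounds. In each round, the fitted values are known more accurately than the errors that still matter.

Section 2 defines the estimator, Sect. 3 gives the conditions and results, Sect. 4 works out two examples, and Sect. 5 contains the proofs.

## 2 Methodology and splitting schemes

Let $(X_i,e_i)$, $i\ge1$, be i.i.d., where $X_i=(X_{ij})_{j\ge1}$ is independent of $e_i$, and $e_i$ has density $f$, mean zero and variance $\sigma^2$. At sample size $n$ we observe the first $p_n$ covariates and
$$y_{ni}=\sum_{j\le p_n}X_{ij}\beta_{nj}+e_i,\qquad i\in[n]=\{1,\dots,n\}.$$
The true model is $M_{0n}=\{j:\beta_{nj}\ne0\}$.

A *splitting scheme* is a sequence of partitions $[n]=I_{n1}\cup I_{n2}$ with $|I_{n1}|=\lfloor n/2\rfloor$, independent of the data. In *random splitting* the partitions are uniformly distributed and independent over $n$. In *parity splitting* $I_{n1}$ consists of the even indices, so no observation ever changes sides.

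A screening rule computes a set $\hat M_{nj}$ from the observations outside $I_{nj}$. Least squares on the observations $I_{nj}$ and the variables $\hat M_{nj}$ gives a hat matrix $P_{nj}$ and residuals $\hat e_i$, $i\in I_{nj}$. The RCV estimator is
$$\hat f_n(u)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{\hat e_i-u}{h_n}\Big).$$
Fix $u$, and put $v=f(u)\int K^2$ and
$$S_n=\sqrt{nh_n/v}\,\{\hat f_n(u)-f(u)\}.$$
Let $S_{nj}$ be the same statistic for the half $I_{nj}$ alone, with $|I_{nj}|$ in place of $n$. Let $S_n^0$ be $S_n$ with the errors in place of the residuals. The two laws in question are
$$S_n\xrightarrow{d}N(0,1),\tag{1}$$
$$\limsup_{n}\frac{S_n}{\sqrt{2\log\log n}}=1\quad a.s.\tag{2}$$

## 3 The asymptotics of the estimator at a point

We use the following conditions, in which $\kappa>0$ is an arbitrarily small constant.

- $\mathbf A_0$. Almost surely, for all large $n$ and $j=1,2$, we have $M_{0n}\subset\hat M_{nj}$ and $|\hat M_{nj}|\le d_n$, and the diagonal entries of $P_{nj}$ are at most $n^{-\kappa}$.
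- $\mathbf A_1$. $K$ is a symmetric probability density with compact support and bounded variation.
- $\mathbf A_2$. $f$ is Lipschitz, $f(u)>0$, and $Ee^{t|e_1|}<\infty$ for some $t>0$.
- $\mathbf A_3$. $nh_n^3\to0$, and for large $n$ we have $d_n\ge n^\kappa$, $nh_n\ge n^\kappa$ and $d_nh_n\le n^{-\kappa}$. Moreover $h_{n+1}/h_n=1+O(1/n)$, and $d_n=\lfloor D_n\rfloor$ with $D_{n+1}/D_n=1+O(1/n)$.

The exact almost sure results concern a setting in which selection makes no mistakes.

- $\mathbf A_4$. The $X_{ij}$ are independent $N(0,1)$ variables, and $\hat M_{n1}=\hat M_{n2}=M_{0n}=[d_n]$.

**Remark 1** Under their design condition, Zou and Cui (2020, proof of Lemma 2) bound the leverages by $O(n^{\gamma+1/k-1})$. Thus $\gamma+1/k<1$ gives the leverage bound in $\mathbf A_0$. We state sure screening almost surely because (2) is an almost sure assertion. The bound on $d_nh_n$ makes the typical residual perturbation $\sqrt{d_n/n}$ negligible against the standard error $(nh_n)^{-1/2}$.

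The results are governed by
$$\lambda_n=\frac{2\sigma^2d_n}{nh_n^2},\qquad \psi_n=\psi(\lambda_n),\qquad \psi(t)=\frac{E\|K-K(\cdot+\sqrt t\,Z)\|^2}{2\|K\|^2},$$
where $Z\sim N(0,1)$ and $\|\cdot\|$ is the $L^2$ norm. The function $\psi$ increases from $\psi(0)=0$ to $\psi(\infty)=1$. If $K$ is Lipschitz, then $\psi(t)\sim t\|K'\|^2/(2\|K\|^2)$ as $t\to0$.

**Theorem 1** *Suppose that $\mathbf A_0$–$\mathbf A_3$ hold. For every splitting scheme:*

*(i) $S_{nj}\xrightarrow{d}N(0,1)$ for $j=1,2$. If the sets $\hat M_{nj}$ are nonrandom, then (1) holds.*

*(ii) If $\lambda_n\to0$, then (1) holds.*

*(iii) $S_n-S_n^0=O(\sqrt{\psi_n\log n})+o(1)$ a.s. If $\psi_n\log n=o(\log\log n)$, then (2) holds.*

Although each half is asymptotically normal, the condition in (ii) cannot be dropped.

**Theorem 2** *Suppose that $\mathbf A_1$–$\mathbf A_3$ hold, the $X_{ij}$ are independent $N(0,1)$, $p_n\ge2d_n$, $|M_{0n}|=\lfloor d_n/2\rfloor$, and $\lambda_n\to\lambda\in(0,\infty]$. There is a screening rule satisfying $\mathbf A_0$ such that, for every splitting scheme,*
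$$S_n\xrightarrow{d}\sqrt{1-\psi(\lambda)/2}\;Z_0+\tfrac12\sqrt{\psi(\lambda)}\;\operatorname{sgn}(Z_1Z_2)\,(|Z_1|+|Z_2|),$$
*where $Z_0,Z_1,Z_2$ are independent $N(0,1)$. The limit is not normal, and its variance is $1+\psi(\lambda)/\pi$.*

The next theorem is the main result.

**Theorem 3** *Suppose that $\mathbf A_1$–$\mathbf A_4$ hold. Under random splitting, for either sign,*
$$\limsup_n\frac{\pm S_n}{\sqrt{2\log\log n}+\sqrt{2\psi_n\log n}}=1\quad a.s.$$
*In particular, if $\psi_n\log n/\log\log n\to\rho\in[0,\infty]$, then the upper limit in (2) equals $1+\sqrt\rho$. If $\lambda_n\to\infty$, then $\limsup_nS_n/\sqrt{2\log n}=1$ a.s.*

Keeping the split stable postpones the failure, but only by a logarithmic factor in $d_n$.

**Theorem 4** *Suppose that $\mathbf A_1$–$\mathbf A_4$ hold and $\log(1+\lambda_n)/\log\log n\to\theta\in[0,\infty]$. For every splitting scheme,*
$$\limsup_n\frac{S_n}{\sqrt{2\log\log n}}\ge\sqrt{1+\theta}\quad a.s.$$
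*Equality holds for parity splitting.*

**Corollary 1** *Assume $\mathbf A_1$ and $\mathbf A_2$. Let $h_n=n^{-\alpha}$, $1/3<\alpha<1$ and $0<\gamma<1$.*

*(i) If $\gamma+2\alpha<1$, then (1) and (2) hold whenever $\mathbf A_0$ holds with $d_n=O(n^\gamma)$.*

*(ii) If $\gamma+2\alpha\ge1$, then under random splitting each of (1) and (2) fails in an example with Gaussian covariates that satisfies $\mathbf A_0$ with $d_n\le n^\gamma$. If $\gamma+2\alpha>1$, these failures occur for every splitting scheme.*

**Remark 2** With polynomially growing $p_n$ and the Epanechnikov kernel, the examples satisfy conditions $\mathbf C_0$–$\mathbf C_3$ of Zou and Cui (2020) for every $k$. Their eigenvalue condition holds eventually because $d_n\log p_n=o(n)$. The rule in Theorem 2 is constructed for the purpose, and we do not claim that standard screening methods behave like it. Theorems 3 and 4 involve no such construction.

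## 4 Numeric examples

The values below follow from the theorems. We take $\sigma=1$ and the Epanechnikov kernel, for which $\psi(t)\sim5t/4$ as $t\to0$.

**Example 1** Let $h_n=n^{-2/5}$. Zou and Cui (2020) cover $\gamma<1/5-1/k$. For $d_n=\lfloor n^{1/5}(\log n)^b\rfloor$ the results are as follows. The last two columns give the upper limit in (2) under $\mathbf A_4$.

| | CLT for every rule satisfying $\mathbf A_0$ | Random splitting | Parity splitting |
|---|---|---|---|
| $b\le-1$ | yes | $1$ | $1$ |
| $-1<b<0$ | yes | $\infty$ | $1$ |
| $b=0$ | no | $\infty$ | $1$ |
| $b>0$ | no | $\infty$ | $\sqrt{1+b}$ |

For $d_n=\lfloor cn^{1/5}\log\log n/\log n\rfloor$, random splitting gives $1+\sqrt{5c/2}$.

**Example 2** Let $d_n=\lfloor\sqrt n\rfloor$ and $h_n=n^{-3/5}$. Under $\mathbf A_4$ and random splitting, $S_n$ is asymptotically standard normal, yet $\limsup_n S_n/\sqrt{2\log n}=1$ a.s. The rule of Theorem 2 gives a limit with variance $1+1/\pi\approx1.318$. A normal confidence interval based on one half remains valid for every rule satisfying $\mathbf A_0$.

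## 5 Appendix: Proofs of main results

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\delta\zeta$ w.o.p. for every $\delta>0$. All bounds are uniform in the indices, sets and matrices concerned. The positive constants $c,C$ may change from line to line, and $B=B_n\ge1$ denotes a sequence of size $n^{o(1)}$. The law $N(0,t)$ is written $\phi_t$.

Since $|E\,h_n^{-1}K((e_1-u)/h_n)-f(u)|\le Ch_n$, we may centre all estimators at this expectation. This changes the standardized statistics by a nonrandom $o(1)$.

We use three known facts.

- (F1) A sum of independent variables with values in $[0,b]$ is at most twice its mean plus $O_\prec(b)$. This follows from Bernstein's inequality.
- (F2) Let $\xi\in\mathbb R^n$ have independent centred coordinates with a uniformly bounded exponential moment, and let $L$ be a nonrandom matrix. Then $|L\xi|=(E|L\xi|^2)^{1/2}+O_\prec(\|L\|_{\rm op})$. This is Talagrand's inequality for convex Lipschitz functions (Boucheron et al. 2013), after truncation at $\log^2n$.
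- (F3) (Zaitsev 1987) Let $T$ be a sum of independent centred vectors in $\mathbb R^r$ of norm at most $b$, and let $T'$ be centred Gaussian with the same covariance. For Borel $A$ and $x>0$, we have $P(T\in A)\le P(T'\in A^x)+C_re^{-x/(C_rb)}$, where $A^x$ is the $x$-neighbourhood of $A$.

By Plancherel's identity, $\psi(t)=\int(1-e^{-t\omega^2/2})|\hat K(\omega)|^2d\omega/\int|\hat K|^2$, so $\psi$ is concave. Bounded variation and the inequality $1-\cos y\le3(1-e^{-y^2/2})$ give
$$\psi(t)\le C\sqrt t,\qquad\|K-K(\cdot+x)\|^2\le C\psi(x^2).\tag{3}$$

The first lemma concerns the following objects. Fix $r$, let $n^{\kappa-1}\le h\le n^{-\kappa}$, and put $\epsilon=\kappa/10$. For $a\le r$, let $I_a\subset[n]$, let $Q^a$ be a nonrandom $n\times n$ matrix, and let $g_a$ have support in $[-B,B]$ and total variation at most $B$. Let $q_i$ be the largest Euclidean norm among the $i$th rows of the $Q^a$. Define
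$$T_a=\frac1{\sqrt{nh}}\sum_{i\in I_a}\Big\{g_a\Big(\frac{e_i-(Q^ae)_i-u}h\Big)-Eg_a\Big(\frac{e_1-u}h\Big)\Big\},$$
$$R_{ab}(x)=\int g_a(y)g_b(y+x)\,dy,\qquad w_i=\frac{1\{|e_i-u|\le n^{-\epsilon}\}}{P(|e_1-u|\le n^{-\epsilon})}.$$

**Lemma 1** *Assume $\mathbf A_2$, $\max_iq_i\le n^{-\kappa}$ and $h\sum_iq_i^2\le n^{-\kappa}$. Then $T=\tilde T+O_\prec(n^{-\epsilon/2})$, where, given a $\sigma$-field $\mathcal G$, the vector $\tilde T$ is a sum of independent centred vectors of norm at most $CBn^{-\kappa/2}$. Up to errors $O_\prec(n^{-\epsilon})$, its conditional covariance $\hat\Gamma$ satisfies*
$$\frac{f(u)}n\sum_{i\in I_a\cap I_b}w_i\min_{y\in Y_i}R_{ab}(y/h)\le\hat\Gamma_{ab}\le\frac{f(u)}n\sum_{i\in I_a\cap I_b}w_i\max_{y\in Y_i}R_{ab}(y/h),\tag{4}$$
*where $Y_i$ is the interval with centre $((Q^a-Q^b)e)_i$ and radius $n^{-\epsilon/2}q_i$. If $Q^a=Q^b$, then $\hat\Gamma_{ab}=f(u)R_{ab}(0)|I_a\cap I_b|/n+O_\prec(n^{-\epsilon})$.*

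*Proof* **Step 1: revealing the errors.** Choose $\ell_0=1$, $\ell_1=n^{-\epsilon},\ \dots,\ \ell_\nu=n^\epsilon h$ with $\ell_{t-1}/\ell_t\in[n^\epsilon,n^{2\epsilon}]$. The number $\nu$ is bounded. We construct closed intervals $V^a_{it}$ of radius $\ell_t$, decreasing in $t$, and increasing $\sigma$-fields $\mathcal F_t$. Start with trivial $\mathcal F_0$ and $V^a_{i1}=[u-\ell_1,u+\ell_1]$.

To pass from $\mathcal F_{t-1}$ to $\mathcal F_t$, reveal for each $i$ the connected component of $\bigcup_aV^a_{it}$ that contains $e_i$. If there is none, reveal $e_i$ itself. Put
$$\mu^a_{it}=(Q^aE[e\mid\mathcal F_t])_i,\qquad \mu^a_{i0}=0.$$
Centre $V^a_{i,t+1}$ at $u+\mu^a_{it}$ if this places it inside $V^a_{it}$. Otherwise make it concentric with $V^a_{it}$.

Each round reveals a function of each error separately, and these functions are determined by the earlier rounds. Hence the errors are independent given $\mathcal F_t$. Each is either known, or has density proportional to $f$ on an interval of length at most $2r\ell_t$. Hoeffding's inequality, and (F2) for $t=0$, give
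$$(Q^ae)_i-\mu^a_{it}\prec q_i\ell_t,\qquad0\le t\le\nu.\tag{5}$$
Thus $\mu^a_{it}-\mu^a_{i,t-1}\prec n^{-8\epsilon}\ell_t$.

Let $\mathcal G=\mathcal F_\nu$ and $\mu^a_i=\mu^a_{i\nu}$. Let $\Omega\in\mathcal G$ be the event that $|\mu^a_{it}-\mu^a_{i,t-1}|\le\ell_t/2$ for all $a,i,t$. It holds w.o.p. On $\Omega$ the concentric alternative is never used, and $V^a_{i\nu}$ contains the interval with centre $u+\mu_i^a$ and radius $\ell_\nu/2$.

**Step 2: weights.** Let $W^a_{it}$ be the component of $\bigcup_bV^b_{it}$ containing $V^a_{it}$. Put
$$w^a_{it}=1\{e_i\in W^a_{it}\}\Big/\int_{W^a_{it}}f,\qquad w^a_{i0}=1.$$
Then $w^a_{i1}=w_i$ and $w^a_{it}\le C/\ell_t$. On $W^a_{it}$, the conditional law of $e_i$ given $\mathcal F_t$ has density $w^a_{it}f$.

The sets $W^a_{it}$ decrease in $t$. Hence, given $\mathcal F_{t-1}$, the $w^a_{it}$ are independent over $i$, with means $w^a_{i,t-1}$ and second moments at most $Cw^a_{i,t-1}/\ell_t$. Applying (F1) in each round gives $\sum_iw^a_{it}\prec n$ and
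$$\sqrt{h/n}\sum_iq_iw^a_{i\nu}\prec\sqrt{h/n}\Big(\sum_iq_i+\frac1h\Big)\le2n^{-5\epsilon}.\tag{6}$$
For $\mathcal F_1$-measurable $b_i$ with $|b_i|\le1$, Bernstein's inequality in each round gives
$$\sum_ib_i(w^a_{i\nu}-w_i)\prec\sqrt{n/\ell_\nu}.\tag{7}$$
For nonrandom $b_i$, the same bound holds for $\sum_ib_i(w_i-1)$.

**Step 3: freezing the fitted values.** Put $\xi^a_i=g_a((e_i-\mu^a_i-u)/h)$ and $z_i=n^{2\epsilon}hq_i\le h$. By (5), w.o.p. $\xi^a_i$ differs from the $i$th kernel term of $T_a$ by at most $O_i$, the oscillation of $g_a$ on the interval with centre $(e_i-\mu^a_i-u)/h$ and radius $z_i/h$.

Given $\mathcal G$, the $O_i$ are independent and at most $B$. On $\Omega$, $O_i$ vanishes unless $e_i\in V^a_{i\nu}$, so $E[O_i\mid\mathcal G]\le CBz_iw^a_{i\nu}$. By (F1) and (6), $(nh)^{-1/2}\sum_iO_i\prec n^{-3\epsilon}$.

On $\Omega$, the Lipschitz property of $f$ and the bound $\mu_i^a\prec q_i$ give
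$$E[\xi^a_i\mid\mathcal G]=w^a_{i\nu}\,h\int g_a(y)f(u+\mu^a_i+hy)\,dy=w^a_{i\nu}\Big\{Eg_a\Big(\frac{e_1-u}h\Big)+O_\prec(hq_i)\Big\}.$$
Sum over $I_a$ and use Step 2. After division by $\sqrt{nh}$, the sum differs from the centring in $T_a$ by $O_\prec(\sqrt{h/\ell_\nu}+n^{-5\epsilon})=O_\prec(n^{-\epsilon/2})$. The first assertion follows with
$$\tilde T_a=(nh)^{-1/2}\sum_{i\in I_a}(\xi^a_i-E[\xi^a_i\mid\mathcal G]).$$

**Step 4: covariance.** The same calculation gives
$$E[\xi^a_i\xi^b_i\mid\mathcal G]=hw^a_{i\nu}\{f(u)R_{ab}((\mu^a_i-\mu^b_i)/h)+O_\prec(n^{-\kappa})\}.$$
The product of the two conditional means is $O_\prec(hw^a_{i\nu}\,h/\ell_\nu)$. Hence
$$\hat\Gamma_{ab}=\frac{f(u)}n\sum_{i\in I_a\cap I_b}w^a_{i\nu}R_{ab}\Big(\frac{\mu^a_i-\mu^b_i}h\Big)+O_\prec(n^{-\epsilon}).$$
If $Q^a=Q^b$, Step 2 finishes the proof.

Otherwise let $Y_i'$ have centre $\mu^a_{i1}-\mu^b_{i1}$ and half the radius of $Y_i$. By (5), w.o.p. $\mu^a_i-\mu^b_i\in Y_i'\subset Y_i$. The extreme values of $R_{ab}(\cdot/h)$ on $Y'_i$ are $\mathcal F_1$-measurable and bounded by $n^{o(1)}$. Bound each term by these values and apply (7). This proves (4). □

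Write $T\approx N(0,\Gamma)$ if, for some $c>0$, there is a coupling of $T$ with an $N(0,\Gamma)$ vector under which they differ by at most $n^{-c}$ w.o.p. This relation is preserved by linear maps of norm $n^{o(1)}$. It is also preserved when $\Gamma$ changes by $O(n^{-c})$, because $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma'\|^{1/2}_{\rm op}$.

A *fit* is a nonrandom pair $(I,M)$ of sets of observations and variables. Let $L_{I,M}=(X_{IM}^{\rm T}X_{IM})^{-1}X_{IM}^{\rm T}$, padded with zeros, and let $L_{I,\emptyset}=0$. Let $\Pi_{I,M}$ be the array equal to $1/|I|$ on $M\times I$ and to zero elsewhere. For a function $G$, put
$$\Sigma(G;I,M)=f(u)^{-1/2}\sum_{i\in I}\{G(e_i-X_i^{\rm T}L_{I,M}e-u)-EG(e_1-u)\}.$$
For two fits, indexed by $a$ and $b$, define
$$\Delta_{ab}^2=\|\Pi_a-\Pi_b\|_F^2=\frac{|M_a|}{|I_a|}+\frac{|M_b|}{|I_b|}-\frac{2|M_a\cap M_b||I_a\cap I_b|}{|I_a||I_b|}.\tag{8}$$

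**Lemma 2** *Assume $\mathbf A_2$ and independent $N(0,1)$ covariates. Let $d\ge n^\kappa$, $nh\ge n^\kappa$, $dh\le n^{-\kappa}$ and $\tau=\sqrt{d/n}$. Take $r$ fits with $I_a\subset[n]$, $|I_a|\ge n/B$ and $|M_a|\le d$, such that*
$$h+\Delta_{ab}\ge\tau/B\quad\text{whenever }\Pi_a\ne\Pi_b.\tag{9}$$
*Let $G_a=h^{-1/2}g_a(\cdot/h)$, with $g_a$ as in Lemma 1. Then $(n^{-1/2}\Sigma(G_a;I_a,M_a))_{a\le r}\approx N(0,\Gamma)$, where*
$$\Gamma_{ab}=\frac{|I_a\cap I_b|}n\,\big\langle G_a,\;G_b*\phi_{\sigma^2\Delta_{ab}^2}\big\rangle.\tag{10}$$

*Proof* Note that $\tau\le n^{-\kappa}$. The singular value bounds for Gaussian matrices (Vershynin 2018) show that each $X_{I_aM_a}^{\rm T}X_{I_aM_a}/|I_a|$ is within $O_\prec(\tau)$ of the identity in operator norm. Let $\tilde L_a$ be the entrywise product of $X^{\rm T}$ and $\Pi_a$. Then $\|L_a\|_{\rm op}\prec n^{-1/2}$ and $\|L_a-\tilde L_a\|_F\prec\tau^2$. Gaussian concentration gives $\|\tilde L_a-\tilde L_b\|_F=\Delta_{ab}+O_\prec(1/n)$. By (F2), given $X$,
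$$|(L_a-L_b)e|=\sigma\Delta_{ab}+O_\prec(\tau^2+n^{-1/2})=\sigma\Delta_{ab}+O_\prec(n^{-\kappa/2}\tau).\tag{11}$$

Let $Q^a$ be the padded hat matrix of the $a$th fit. Then $q_i\prec\tau$ and $\sum q_i^2\le rd$. So, for $X$ in an event that holds w.o.p., Lemma 1 applies with $\kappa/2$ in place of $\kappa$, and $\epsilon=\kappa/20$. We claim that $\hat\Gamma=f(u)\Gamma+O_\prec(n^{-c})$. For entries with $\Pi_a=\Pi_b$, this is the last assertion of Lemma 1.

For the other entries, write $R_{ab}=R_1-R_2$, with $R_1,R_2$ increasing and with suprema and Lipschitz constants at most $n^{o(1)}$. For $i\in I_a\cap I_b$, the interval $Y_i$ has centre $X_i^{\rm T}(L_a-L_b)e$. Its radius is w.o.p. at most $z=n^{-\epsilon/3}\tau$. We can therefore bound the extrema in (4) using the monotone functions $\varphi(x)=R_l((x\pm z)/h)$, $l=1,2$, evaluated at the centres.

The sets $\{(x,e):|e-u|\le n^{-\epsilon},\ x^{\rm T}\zeta\le t\}$, with $\zeta$ supported on $M_a\cup M_b$, have VC dimension at most $2d+1$. The VC inequality and integration over $t$ give, uniformly in $\zeta$,
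$$\frac1n\sum_{i\in I_a\cap I_b}w_i\varphi(X_i^{\rm T}\zeta)=\frac{|I_a\cap I_b|}nE\varphi(|\zeta|Z)+O_\prec(n^\epsilon\tau).$$
Take $\zeta=(L_a-L_b)e$. By (11), w.o.p. $\big||\zeta|-\sigma\Delta_{ab}\big|\le z$.

The difference between $E\varphi(|\zeta|Z)$ and $ER_l(\sigma\Delta_{ab}Z/h)$ is at most $n^{o(1)}z/h$ by the Lipschitz bound. It is also at most $n^{o(1)}z/\Delta_{ab}$, by the total variation distance between normal laws. By (9), the smaller bound is $O(n^{-c})$. Since $ER_{ab}(\sigma\Delta_{ab}Z/h)$ is the inner product in (10), the claim follows.

The inner products in (10) form the expected Gram matrix of the $G_a$ under jointly Gaussian shifts. Hence $\Gamma$, a Schur product, is positive semidefinite. Apply (F3) given $X$ and $\mathcal G$, replace $\hat\Gamma$ by $f(u)\Gamma$, and take expectations. Strassen's theorem turns the resulting inequality into the required coupling. □

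**Lemma 3** *Suppose that each pair among $V_1,\dots,V_m$, $m\geq2$, is uniformly $\approx$ a centred Gaussian pair with unit variances and correlation at most $\varrho$ in absolute value. If $1\le x\le C\sqrt{\log n}$ and $\varrho x^2\le1/2$, then*
$$P\big(\max_iV_i\le x\big)\le C\big(\varrho x^2+n^{-c}+xe^{x^2/2}/m\big).$$

*Proof* Let $p=P(Z>x)$. Then $P(V_i>x)=p(1+O(n^{-c}))$. For a standard Gaussian pair with correlation $t$, the probability that both coordinates exceed $x$ has derivative $e^{-x^2/(1+t)}/(2\pi\sqrt{1-t^2})$ in $t$. For $|t|\le\varrho$ this is at most $Cx^2p^2$. Hence $P(V_i>x,V_j>x)\le p^2(1+C\varrho x^2+Cn^{-c})$ for $i\ne j$. Apply Chebyshev's inequality to the number of exceedances. □

In Lemmas 4 and 5 we assume $\mathbf A_1$–$\mathbf A_4$ and take the splits to be nonrandom. Put $K_n=K(\cdot/h_n)/(\sqrt{h_n}\|K\|)$, so that $\|K_n\|=1$. Then
$$S_n=n^{-1/2}\sum_{j=1}^2\Sigma(K_n;I_{nj},[d_n]),\qquad S_n^0=n^{-1/2}\Sigma(K_n;[n],\emptyset).$$
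We also need the statistic
$$H_n=n^{-1/2}\Sigma(K_n*\phi_{\sigma^2d_n/n};[n],[d_n]),$$
which will be the part of $S_n$ common to all random splits. We use $H_n$ only when $\lambda_n$ is at most a power of $\log n$. Its kernel can then be cut off at $h_nn^{o(1)}$ with uniform error $O(n^{-D})$ for every $D$, so Lemma 2 covers it.

We shall compare sample sizes in ranges $[N,N^{1+o(1)}]$. By $\mathbf A_3$, the values of $h_n$, and those of $d_n$, agree there up to factors $N^{o(1)}$. Thus Lemma 2 applies, with a smaller $\kappa$, once (9) is checked. Condition (9) is automatic if $\lambda_N\le N^{o(1)}$, and it always holds for the two halves of one split.

Below, "var" and "cov" refer to the Gaussian law given by (10). We have $\operatorname{var}S_n=\operatorname{var}S_n^0=1$ and $\operatorname{var}H_n=1-\psi_n$. Also
$$0\le\langle K_n,K_{n'}*\phi_t\rangle\le\min\{1,C\sqrt{h_nh_{n'}/t}\}.\tag{12}$$

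**Lemma 4** *If $0\le\theta<\infty$ and $\liminf_n\log(1+\lambda_n)/\log\log n\ge\theta$, then $\limsup_nS_n/\sqrt{2\log\log n}\ge\sqrt{1+\theta}$ a.s. If $\lambda_n\to0$, the same holds with $\theta=0$ for $S_n^0$ and $H_n$.*

*Proof* Fix a small $\delta>0$, with $\delta<\theta$ if $\theta>0$. Put
$$\eta=(\log N)^{\delta-\theta},\qquad m=\lfloor(\log N)^{1+\theta-2\delta}\rfloor,\qquad n_i=\lfloor Ne^{i\eta}\rfloor\quad(1\le i\le m).$$
These sizes lie in $[N,N^{1+o(1)}]$. Let $n<n'$ be two of them, with halves $I$ and $I'$. By (8),
$$\Delta^2\ge2\sqrt{\frac{d_nd_{n'}}{|I||I'|}}\Big(1-\sqrt{\frac{|I|}{|I'|}}\Big)\ge c\min(1,\eta)\,h_nh_{n'}\sqrt{\lambda_n\lambda_{n'}},$$
so (9) holds.

If $\theta=0$, then (10) gives $0\le\operatorname{cov}(S_n,S_{n'})\le\sqrt{n/n'}\le Ce^{-\eta/2}$. If $\theta>0$, then $\lambda_n,\lambda_{n'}\ge(\log N)^{\theta-\delta/2}$ for large $N$, and (12) bounds the covariance by $C(\log N)^{-\delta/4}$.

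Lemma 3 with $x^2=2(1+\theta-3\delta)\log\log N$ now gives $P(\max_iS_{n_i}>x)\to1$. Events whose probabilities tend to one occur infinitely often almost surely. Since $\log\log n_i\sim\log\log N$ and $\delta$ is arbitrary, the first assertion follows. The bound $\sqrt{n/n'}$ also holds for $S_n^0$ and $H_n$, whose variances tend to one. After standardization, the same argument applies to them. □

A *block* is a set of integers $[N,2N)$, with $N$ a power of two. On a block, $\lambda_n\asymp\lambda_N$. Put $\Lambda=1+\lambda_N$, and cut the block into $\lceil\Lambda\log^4N\rceil$ intervals of nearly equal length, called *pieces*.

**Lemma 5** *Fix $A>0$. Let $V_n$ be $S_n^0$, or $H_n$, or $S_n$ under parity splitting. Almost surely, along the blocks with $\lambda_N\le\log^AN$,*
$$\max_{N\le n<2N}|V_n|\le(1+o(1))\sqrt{2\log(\Lambda\log N)},$$
*and eventually $V_n$ varies by at most 2 on each piece.*

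*Proof* Let $n,n'$ lie in the block with $|n-n'|\le\eta N$, where $N^{-o(1)}\le\eta\le1$. The corresponding fits have nested observation sets and nested models, with size ratios $1+O(\eta)$. Opposite parity classes are disjoint and contribute no covariance. For corresponding fits, (8) gives $\Delta^2\le C\eta d_N/N$.

The kernels $G,G'$ of $V_n,V_{n'}$ satisfy $\|G-G'\|^2\le C\eta$. This follows from the bounded variation of $K$ and, for $H_n$, from $\|\phi_t-\phi_{t'}\|_1\le C|t/t'-1|$. By (10) and (3),
$$\operatorname{var}(V_n-V_{n'})\le C\eta+\max E\|G-G'(\cdot+\sigma\Delta Z)\|^2\le C\eta+4\psi(C\eta\lambda_N)\le C\sqrt{\Lambda\eta},$$
where the maximum is over the corresponding fits.

Put $x^2=2\log(\Lambda\log N)$. Cut the block a second time, into $\lceil\Lambda x^6\rceil$ nearly equal intervals. Link each $n$ to the first point of its piece. Link that point to the first point of the interval of the second partition containing it.

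- There are at most $N$ links of the first kind, each with variance at most $C\log^{-2}N$. W.o.p. all these increments are at most 1 in absolute value.
- There are at most $Ce^{2x^2}$ links of the second kind, each with variance at most $Cx^{-3}$. One of these increments exceeds 1 in absolute value with probability $O(\log^{-2}N)$.
- The final points have variance at most 1. One of their values exceeds $(1+\delta)x$ in absolute value with probability at most $C\Lambda x^6e^{-(1+\delta)^2x^2/2}=O((\log N)^{-1-\delta})$.

These probabilities are summable over powers of two, so the Borel–Cantelli lemma applies. □

**Proof of Theorem 1.** Fix $j$, and condition on the splits, the covariates and the errors outside $I=I_{nj}$. This fixes $P=P_{nj}$ and determines whether the requirements of $\mathbf A_0$ hold for this $n$ and $j$. When they do, the residual vector is $e_I-Pe_I$. Apply Lemma 1 with $\kappa/2$ in place of $\kappa$, $I_1=I_2=I$, $g_1=g_2=K$, $Q^1=P$ padded with zeros, and $Q^2=0$. Here $q_i^2=P_{ii}$, and the errors outside $I$ do not enter $T$.

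(i) We have $\hat\Gamma_{11}\to v/2$ in probability, so Lindeberg's theorem, given $\mathcal G$, yields the limit of $S_{nj}$. If the selected sets are nonrandom, condition only on the covariates and splits, and use the block diagonal hat matrix of the whole sample.

(ii) and (iii) We first show that
$$\sum_{i\in I}w_i(Pe)_i^2\le Cd_n\quad\text{w.o.p.}\tag{13}$$
Let $\chi_i=1\{|e_i-u|\le n^{-\epsilon}\}$, $p=E\chi_i\asymp n^{-\epsilon}$ and $\bar e_i=E[e_i\mid\chi_i]$. The $\bar e_i$ are independent, centred and bounded, with variance $O(p)$. By (F2), $|P\bar e|\le C\sqrt{pd_n}+O_\prec(1)$. By (F2) given $\chi$, followed by (F1),
$$|\operatorname{diag}(\chi)P(e-\bar e)|\le C\Big(\sum_i\chi_iP_{ii}\Big)^{1/2}+O_\prec(1)\le C\sqrt{pd_n}+O_\prec(1).$$
Since $pd_n\ge n^c$, this proves (13).

We also have $\sum_iw_in^{-\epsilon}q_i^2\le Cd_n$ and $\sum_{i\in I}w_i=|I|+O_\prec(n^{(1+\epsilon)/2})$. By (4), (3), (13) and Jensen's inequality, w.o.p.
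$$\operatorname{Var}(\tilde T_1-\tilde T_2\mid\mathcal G)\le\frac Cn\sum_{i\in I}w_i\,\psi\Big(\frac{2(Pe)_i^2+2n^{-\epsilon}q_i^2}{h_n^2}\Big)+n^{-c}\le C\psi_n+n^{-c}.$$
Sum over the two halves. If $\lambda_n\to0$, Chebyshev's inequality gives $S_n-S_n^0\to0$ in probability, and the CLT for $S_n^0$ proves (ii).

Bernstein's inequality gives $|T_1-T_2|\le C\sqrt{\psi_n\log n}+n^{-c}$ outside an event of probability $O(n^{-2})$. The Borel–Cantelli lemma and $\mathbf A_0$ give the first assertion of (iii). If $\psi_n\log n=o(\log\log n)$, then $\lambda_n\to0$. Lemmas 4 and 5 then give the LIL for $S_n^0$, which does not involve the covariates. Hence (2) holds. □

**Proof of Theorem 2.** Condition on the splits. Choose sets $M^+,M^-$ of size $d_n$ with intersection $M_{0n}$. Each half computes its own density estimate at $u$ under both models. It selects, for use on the other half, the model giving the larger value. The leverages are $O_\prec(d_n/n)$, so $\mathbf A_0$ holds.

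Write $\xi_j\pm\eta_j$ for the value of $S_{nj}$ under $M^\pm$. By (8), the two fits on one half have $\Delta^2\sim2d_n/n$. Fits on different halves have $\Delta^2\sim4d_n/n$, so (9) holds. By Lemma 2, $(\xi_1,\xi_2,\eta_1,\eta_2)$ converges to four independent centred normal variables. The first two have variance $1-\psi(\lambda)/2$, and the last two have variance $\psi(\lambda)/2>0$. By construction,
$$S_n=2^{-1/2}(\xi_1+\xi_2+\eta_1\operatorname{sgn}\eta_2+\eta_2\operatorname{sgn}\eta_1)+o_P(1).$$
The continuous mapping theorem gives the stated limit. Its variance follows from $E(|Z_1|+|Z_2|)^2=2+4/\pi$. The density of $\operatorname{sgn}(Z_1Z_2)(|Z_1|+|Z_2|)$ is continuous and vanishes at zero. By Cramér's decomposition theorem, the limit is not normal. □

**Proof of Theorem 3.** By Hoeffding's inequality for sampling without replacement, almost surely, for all large $N$,
$$|I_{nj}\cap I_{n'j'}|=n/4+O(N^{2/3}),\qquad N\le n<n'<2N.$$
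Condition on splits with this property. Consider the two half-sample fits and the full-sample fit at size $n$, and the same three fits at size $n'$. All nine inner products between their arrays $\Pi$ equal $\omega=\min(d_n,d_{n'})/n'$, up to relative errors $O(N^{-1/3})$.

Call a block *moderate* if $\lambda_N\le\log^6N$. On such a block put $U_n=S_n-H_n$. By (10), each of the four covariances between $\{S_n,H_n\}$ and $\{S_{n'},H_{n'}\}$ equals
$$\sqrt{n/n'}\,\langle K_n,K_{n'}*\phi_t\rangle+O(N^{-c}),\qquad t=2\sigma^2\Big(\frac{d_n}n+\frac{d_{n'}}{n'}-\omega\Big).$$
Indeed, the smoothing in $H_n$ supplies the amount by which $\|\Pi\|_F^2$ for a full-sample fit falls short of its half-sample value. Moreover, changing $t$ by $s$ changes the inner product by at most $\{2\psi(|s|/h_{n'}^2)\}^{1/2}$. In the same way, $\operatorname{cov}(S_n,H_n)=1-\psi_n+O(N^{-c})$. Consequently
$$(U_n,U_{n'})\approx N\big(0,\operatorname{diag}(\psi_n,\psi_{n'})\big).\tag{14}$$

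On the other blocks put $U_n=S_n$. There, distinct half-sample fits have $\Delta^2\ge cd_N/N$, so (9) holds. By (12), the variables $U_n$ have unit variances and covariances at most $C\lambda_N^{-1/2}\le C\log^{-3}N$. Along these blocks $\psi_n\to1$.

*Upper bound.* Fix $\delta\in(0,1)$. On blocks of both kinds, Gaussian tails and the Borel–Cantelli lemma give, eventually,
$$|U_n|\le(1+\delta)\sqrt{2\psi_n\log n}+1.\tag{15}$$
If $\lambda_N\le1$, Lemma 5 gives $|H_n|\le(1+o(1))\sqrt{2\log\log n}$. On moderate blocks where $\lambda_N$ is bounded away from zero, it gives
$$H_n=O(\sqrt{\log\log n})=o(\sqrt{\psi_n\log n}).\tag{16}$$
Hence the upper limit in the theorem is at most 1.

*Lower bound.* Call $n$ *high* if $U_n\ge(1-\delta)\sqrt{2\psi_n\log n}-2$. We claim that, almost surely, every sufficiently late block contains a high index, and so does every piece of a sufficiently late moderate block. Put $x=(1-\delta)\sqrt{2\log(2N)}$.

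On a block that is not moderate, Lemma 3 gives $P(\max_nU_n\le x)=O(\log^{-2}N)$, which is summable.

Consider next a piece of a moderate block. If it contains an $n$ with $\psi_n<\log^{-2}N$, that index is eventually high by (15). Otherwise apply Lemma 3 to $U_n/\sqrt{\psi_n}$, using (14). The piece has $N^{1-o(1)}$ points, so it lacks a high index with probability $O(N^{-c})$. There are only $N^{o(1)}$ pieces, and the claim follows.

If $\lambda_n\not\to0$, then $\psi_n$ is bounded away from zero on infinitely many blocks. On them $\sqrt{\log\log n}$ is negligible against $\sqrt{\psi_n\log n}$, and so is $S_n-U_n$, by (16). Their high indices show that the upper limit is at least $1-\delta$.

If $\lambda_n\to0$, all late blocks are moderate. Lemma 4 gives infinitely many $n$ with $H_n\ge(1-\delta)\sqrt{2\log\log n}$. Take a high index $n'$ in the same piece. By Lemma 5,
$$S_{n'}=H_{n'}+U_{n'}\ge(1-\delta)\big(\sqrt{2\log\log n}+\sqrt{2\psi_{n'}\log n'}\big)-4.$$
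Letting $\delta\to0$ proves the result for $S_n$. Every step applies equally to the negatives of the statistics, because the approximating laws are symmetric. □

**Proof of Theorem 4.** Condition on the splits and apply Lemma 4. If $\theta=\infty$, apply it with every positive integer in place of $\theta$. If $\theta<\infty$, Lemma 5 with $A=\theta+1$ gives the matching upper bound for parity splitting. □

**Proof of Corollary 1.** In (i) we have $\gamma<1/3<\alpha$. Enlarge $d_n$ to $\lfloor Cn^\gamma\rfloor$. Then $\mathbf A_3$ holds and $\lambda_n=O(n^{\gamma+2\alpha-1})$, so (3) and Theorem 1 apply.

In (ii) take $d_n=\lfloor n^{\min(\gamma,1/3)}\rfloor$. Then $\mathbf A_3$ holds, and Gaussian leverages satisfy the bound in $\mathbf A_0$. We have $\lambda_n\to2\sigma^2$ if $\gamma+2\alpha=1$, and $\lambda_n$ grows polynomially if $\gamma+2\alpha>1$. Theorems 2, 3 and 4 give the stated failures. □
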